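\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{On the Least Mean Communication Range for String Stability of Vehicular Platoons with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A longer communication range reduces disturbance propagation in a vehicular platoon. This paper determines how much range is needed when each vehicle may have a different one. We consider a leader and $n$ double-integrator followers with constant spacing. Disturbances of size at most $\rho$ act on all vehicles, and inputs may not exceed $U\rho$. Only relative positions are measured, exactly, and all links have the same delay and unlimited capacity. For every $U>2$, the least mean range that keeps all spacing errors below a sufficiently large constant times $\rho$ is $\log_2\log_2 n+O(1)$. A common range would have to be of order at least $\sqrt n$. If the mean range is limited to a constant $\beta\ge1$, the optimal peak error is of order $n^{1/(2^{\lfloor\beta\rfloor}-1)}$. The lower bounds cover all directed networks and all causal controllers, and they are attained by a piecewise linear controller on a two-way network. Both of these features are needed. If the controller is linear, or if no vehicle hears farther back than its immediate follower, then the least mean range is at least a power of $n$ for $2<U<4$, and is of order $(\log n/\log\log n)^{1/(m-1)}$ for $2m<U<2m+2$, $m=2,3,\dots$.
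\end{abstract}

\section{Introduction}

The vehicles of a platoon should hold short, constant gaps while each of them is pushed by its own disturbance. A long platoon has to do this in a distributed way, and news of a disturbance then takes time to reach the other vehicles. The resulting spacing errors may grow with the number of vehicles.

A platoon in which they do not grow is called \emph{string stable}; see \citet{studli} for the many versions of this notion. We use the $\mathcal L_\infty$ version, in which bounded disturbances act on every vehicle and the peak of every spacing error is to be bounded. It can be achieved when all vehicles have access to the leader or to a common reference \citep{besselink,monteil}.

With relative measurements and a limited range, the known results are largely negative. For linear controllers, see \citet{seiler}, \citet{barooah} and \citet{middleton}. \citet{yadlapalli} showed, for a class of linear controllers, that some vehicle must communicate with a growing number of others. The closest lower bound to ours is that of \citet{farnam}. They proved that the peak error grows at least linearly in the platoon length for identical, possibly nonlinear, discrete-time controllers with a fixed range.

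Other works quantify what is gained from more communication. They treat linear protocols on $k$-nearest-neighbor, undirected or expander graphs \citep{pirani,zheng,menon}, or with several predecessors \citep{mudhangulla}. Our starting point is \citet{wu}. They let every vehicle hear its follower and $r$ predecessors, and bounded the peak error of a nonlinear high-gain protocol by a multiple of $\sqrt{\lceil n/r\rceil}$. Their bound is for a fixed number $n$ of followers, and its constant depends on $n$. They suggest adapting the range to the platoon length in order to meet a given error bound.

This raises the question of the least range that meets such a bound. We answer it when the ranges may differ between vehicles, the cost is their mean $\bar r$, and the network and the controller are designed together. The vehicles are double integrators with exact relative measurements. Every link has one unit of delay and unlimited capacity. Inputs are limited to $U$ times the disturbance bound, where $U\ge2$ is always necessary. For a sufficiently large fixed error bound, the least mean range is as follows.
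\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $2<U<4$ & $2m<U<2m+2$, $m\ge2$\\ \hline
any network, any controller & $\log_2\log_2n+O(1)$ & $\log_2\log_2n+O(1)$\\
any network, linear controller & $n^{\Omega(1)}$ & $\Theta\big((\log n/\log\log n)^{1/(m-1)}\big)$\\
look-ahead network, any controller & $n^{\Omega(1)}$ & $\Theta\big((\log n/\log\log n)^{1/(m-1)}\big)$
\end{tabular}
\end{center}
In a look-ahead network, as in \citet{wu}, a vehicle may hear predecessors and its immediate follower only. We also find the optimal peak error when the mean range is bounded. For $U>2$ and $\bar r\le1,2,3,4,\dots$, it is of order $n,n^{1/3},n^{1/7},n^{1/15},\dots$. To our knowledge, none of these orders was known.

Several ingredients come from elsewhere. The use of a finite propagation speed follows \citet{farnam}. Chains of indistinguishable executions are a standard tool in distributed computing \citep{fischer}, and accumulating an error over nested scales is the idea of the clock synchronization bound of \citet{fan}. Hierarchies of shortcuts on a path are classical \citep{alon}. The trade-off between hop count and total link length, which underlies Lemma~\ref{lem:reach} and the network of Section~\ref{sec:restricted}, is due to \citet{dinitz}. Our controllers feed back reconstructed disturbances, as is usual under nested information \citep{ho}, and are arranged like the pyramid of \citet{burt}. The main new design element is the rule~\eqref{eq:rule}, which keeps the control efforts of different levels from adding up.

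Section~\ref{sec:pre} fixes notation. Section~\ref{sec:prob} describes the platoon and a multilevel control protocol. Section~\ref{sec:main} solves the unrestricted design problem, and Section~\ref{sec:restricted} treats linear controllers and look-ahead networks.

\section{Preliminaries}\label{sec:pre}

We write $t_+:=\max\{t,0\}$ and $\|f\|:=\sup_t|f(t)|$, and $*$ denotes convolution. Let
\[
g(t):=t_+,\qquad \chi(t):=(1-|t-1|)_+ .
\]
If $f$ vanishes for $t\le0$ and has a locally Lipschitz derivative, then
\be\label{eq:second}
f=g*\ddot f,\qquad f(t)-2f(t-1)+f(t-2)=(\chi*\ddot f)(t).
\ee
Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on fixed parameters, but never on $n$.

A \emph{network} is a directed graph on $\{0,\dots,n\}$ in which no link enters $0$ and every vertex can be reached from $0$. The \emph{receiver} of a link $j\to i$ is $i$. Let $d(j,i)\in[0,\infty]$ be the least number of links on a path from $j$ to $i$, and for real $s\ge0$ let
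\[
B_s(i):=\{j:\ d(j,i)\le s\}.
\]
The \emph{range} of $i\ge1$ and the \emph{mean range} are
\[
r_i:=\max_{j\to i}|i-j|,\qquad \bar r:=\frac1n\sum_{i=1}^n r_i .
\]
A network is \emph{look-ahead} if $j\le i+1$ for every link $j\to i$.

To split a range into contributions from different scales, put $\phi_{\lambda,L}(r):=(\min\{r,L\}-\lambda)_+$. For $1=L_0<L_1<\dots<L_k$ and $r\ge1$,
\be\label{eq:bands}
r\ \ge\ 1+\sum_{j=1}^k\phi_{L_{j-1},L_j}(r).
\ee

\section{Problem formulation}\label{sec:prob}

Vehicle $0$ is the leader and vehicles $1,\dots,n$ are the followers. Their positions and velocities satisfy
\[
\dot p_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad u_0=0 .
\]
Here $u_i$ and $w_i$ are the input and the disturbance per unit mass, and $w_0$ is the unknown acceleration of the leader. The gap $x_i:=p_{i-1}-p_i$ should equal a constant $e_i$. With $q_i:=p_i+\sum_{j=1}^ie_j-p_0(0)-v_0(0)t$, we have
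\be\label{eq:plant}
\ddot q_i=u_i+w_i,\qquad x_i-e_i=q_{i-1}-q_i .
\ee
The platoon starts in formation, and $q,u,w$ vanish for $t<0$. Initial errors are treated in Remark~\ref{re:initial}.

A link $j\to i$ supplies vehicle $i$ with $q_j-q_i$ and with any message from $j$. It does so after a fixed delay, which we take as the unit of time. Thus the most that vehicle $i$ can know at time $t$ is
\be\label{eq:info}
q_j(t')-q_i(t'),\qquad j\ne i,\quad t'\le t-d(j,i).
\ee
By the triangle inequality, these data determine everything that vehicle $j$ knew at time $t-d(j,i)$.

A \emph{controller} assigns $u_i(t)$, for each follower, as a function of $t$ and of the data~\eqref{eq:info}. We require only that zero data give zero input and that the inputs be measurable and locally bounded. The function may depend on $i$, on $n$ and on the network. The controller is \emph{linear} if these functions are linear in the data; they may still vary with time. Because of the delay, the closed loop is solved uniquely in steps of unit length.

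\begin{Definition}\label{def:gain}
A \emph{design} is a network together with a controller. It has \emph{gain} $\gamma$ and \emph{effort} $U\in(0,\infty]$ if, for every $\rho>0$,
\[
\max_{0\le i\le n}\|w_i\|\le\rho\quad\Longrightarrow\quad
\|x_i-e_i\|\le\gamma\rho\ \text{ and }\ \|u_i\|\le U\rho,\qquad i=1,\dots,n .
\]
Let $r^*(n,\gamma,U)$ be the least mean range of such a design. Let $\gamma^*(n,\beta,U)$ be the infimum of the gains of designs with effort $U$ and $\bar r\le\beta$.
\end{Definition}

String stability means that $\gamma$ does not depend on $n$. Our lower bounds use the implication only for $\rho=1$, so they also apply to controllers tuned to a known disturbance bound. The constant disturbances $w_0=1$, $w_1=-1$ show that no design with a finite gain has $U<2$.

All controllers constructed in this paper have the following form. Let $\bar w_i:=\chi*w_i$, so that $\|\bar w_i\|\le\|w_i\|$. Applying \eqref{eq:second} to $q_j-q_i$ and subtracting $\chi*(u_j-u_i)$ shows that
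\be\label{eq:known}
\bar w_j(t)-\bar w_i(t)\ \text{ is known to vehicle $i$ at time } t+d(j,i).
\ee
Choose integers $1=G_0<G_1<\dots<G_K$, each dividing the next, with $G_K\ge n$. The \emph{nodes} of level $k$ are the pairs $(k,y)$, where $y$ is a multiple of $G_k$ with $0\le y\le G_k\lceil n/G_k\rceil$. The nodes of level $0$ are the vehicles. Call $(k,z)$ a \emph{parent} of its \emph{child} $(k-1,y)$ if $|z-y|<G_k$. The weights $\lambda^k_{yz}:=(1-|z-y|/G_k)_+$ are those of linear interpolation, and they sum to one over $z$. Every node of positive level has a child. A node $(k,y)$ is \emph{pinned} if $y=0$ or $k=K$.

Each node acts as a virtual vehicle with a disturbance $\omega^k_y$ and an input $a^k_y$, both zero for $t<0$. We set
\be\label{eq:pinned}
\omega^0_i=\bar w_i,\qquad \omega^k_y=\bar w_0\ \text{ at pinned nodes}.
\ee
The other signals $\omega^k_y$ will be chosen later. Given $s_k\ge1$ and $\theta_k\in(0,1]$, define the extrapolation
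\[
(P_kf)(t):=f(t-s_k)+\theta_k\big(f(t-s_k)-f(t-T_k)\big),\qquad T_k:=s_k+\frac{s_k+1}{\theta_k}.
\]
The control protocol is
\be\label{eq:protocol}
a^K_z=0,\qquad
a^{k-1}_y=\sum_z\lambda^k_{yz}\Big(a^k_z+P_k\big(\omega^k_z-\omega^{k-1}_y\big)\Big),\qquad
u_i=a^0_i .
\ee
The only parent of $(k-1,0)$ is $(k,0)$. Hence $a^k_y=0$ at all pinned nodes, and in particular $u_0=0$. For each choice of $\omega$ and $s_k$ we will check that \eqref{eq:protocol} uses only the data~\eqref{eq:info}.

\section{Main results}\label{sec:main}

We first derive a restriction that every design obeys, and then analyze the protocol~\eqref{eq:protocol}. The starting point is that a vehicle cannot notice a change of disturbance shared by all the vehicles it can hear from.

\begin{Lemma}\label{lem:blind}
Let the disturbances $w,w'$ agree before time $t_0\ge0$. Suppose that $w'_j-w_j=c$ on $[t_0,t_0+s]$ for all $j\in B_s(i)$, where $c$ is a constant. Then, under any controller, the corresponding solutions satisfy
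\[
q_i'(t)-q_i(t)=\tfrac c2(t-t_0)^2,\qquad t\in[t_0,t_0+s].
\]
\end{Lemma}

\begin{proof}
Adding $c$ to all $n+1$ disturbances from time $t_0$ on changes no relative position and no input. It adds $\frac c2(t-t_0)_+^2$ to every position. So we may take $c=0$.

We claim that $q'_j(t)=q_j(t)$ whenever $t\le t_0+s-d(j,i)$. This holds for $t\le t_0$, which settles the case $j\notin B_s(i)$. Suppose it holds for $t\le T$. Let $j\in B_s(i)$ and $t\le\min\{T+1,\,t_0+s-d(j,i)\}$. The input $u_j(t)$ depends on values $q_k(t')-q_j(t')$ with $k\ne j$ and
\[
t'\le t-d(k,j)\le\min\{T,\ t_0+s-d(k,i),\ t_0+s-d(j,i)\}.
\]
These values agree in the two solutions. Hence so do $u_j(t)$ and, by integration, $q_j(t)$. Induction proves the claim, and $j=i$ gives the lemma.
\end{proof}

The next result shows that every stretch of the platoon needs a common source of information.

\begin{Lemma}\label{lem:source}
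Suppose a design has gain $\gamma$. If $0\le a<b\le n$, $s>0$ and $s^2>\gamma(b-a)$, then $\bigcap_{i=a}^bB_s(i)\neq\emptyset$.
\end{Lemma}

\begin{proof}
Suppose the intersection is empty. Let $S_a:=\{0,\dots,n\}$ and $S_{l+1}:=S_l\cap B_s(l)$ for $l=a,\dots,b$. Let $q^l$ be the response to the constant disturbance that equals $1$ on $S_l$ and $-1$ elsewhere. The disturbances with indices $l$ and $l+1$ agree on $B_s(l)$, so $q^l_l(s)=q^{l+1}_l(s)$ by Lemma~\ref{lem:blind}. The first disturbance is $1$ on all vehicles and the last is $-1$ on all vehicles. Hence $q^a_a(s)=s^2/2$ and $q^{b+1}_b(s)=-s^2/2$. Telescoping gives
\[
s^2=\sum_{l=a+1}^b\big(q^l_{l-1}(s)-q^l_l(s)\big)\le\gamma(b-a),
\]
a contradiction.
\end{proof}

If all ranges are at most $r$, then $B_s(0)=\{0\}$ and $B_s(n)$ are disjoint for $s<n/r$. Lemma~\ref{lem:source} then gives $r\ge\sqrt{n/\gamma}$. So some vehicle must have a long range. The following bound concerns the mean.

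\begin{Proposition}\label{prop:lower}
Suppose a design has gain $\gamma\ge1$. For any integers $1=L_0<L_1<\dots<L_k\le n$,
\[
\bar r\ \ge\ 1+\sum_{j=1}^k\Big(1-14L_{j-1}\sqrt{\gamma/L_j}\Big).
\]
\end{Proposition}

\begin{proof}
Fix $j$ and write $\lambda=L_{j-1}$, $L=L_j$ and $s=\sqrt{\gamma L}$. Consider a block $I=\{a,\dots,b\}$ of $N\le L$ followers. We show that
\be\label{eq:block}
\sum_{i\in I}\phi_{\lambda,L}(r_i)\ge N-7s\lambda .
\ee
This is trivial if $N=1$. Otherwise, Lemma~\ref{lem:source} gives a vehicle $j^*$ with $d(j^*,i)\le s$ for all $i\in I$. Fix a tree of shortest paths from $j^*$. The \emph{route} of $i\in I$ follows the tree backwards from $i$ until it first leaves $I$ or reaches $j^*$. A route has at most $s$ links, all with receivers in $I$. Different links of the tree have different receivers.

Let $i_1$ be the largest vehicle in $I$ whose route ends below $a$, or $a-1$ if there is none. Let $i_2$ be the smallest whose route ends above $b$, or $b+1$ if there is none. Their routes span all gaps between $a$ and $i_1$ and between $i_2$ and $b$. If $i_2\ge i_1+2$, then the routes of $i_1+1$ and $i_2-1$ both end at $j^*$, so together they span all gaps between these two vehicles. In every case, at most $4s$ links span all but at most two of the $N-1$ gaps in $I$. A link with receiver $i$ spans at most $\min\{r_i,L\}$ of these gaps. The left side of \eqref{eq:block} is therefore at least $N-3-4s\lambda\ge N-7s\lambda$.

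Split the followers into at most $2n/L$ such blocks. Summing \eqref{eq:block} gives $\sum_i\phi_{\lambda,L}(r_i)\ge n(1-14s\lambda/L)$. Now sum over $j$ and use \eqref{eq:bands}.
\end{proof}

We turn to the protocol. Its spacing errors are bounded however the virtual disturbances are chosen, provided they are no larger than the real ones.

\begin{Lemma}\label{lem:pyramid}
Suppose that \eqref{eq:pinned} and \eqref{eq:protocol} hold, and that $\|w_i\|\le\rho$ and $\|\omega^k_y\|\le\rho$ for all vehicles and nodes. Then
\be\label{eq:pyr}
\|x_i-e_i\|\le6\rho\sum_{k=1}^K\frac{(s_k+1)^2}{\theta_kG_{k-1}},\qquad i=1,\dots,n .
\ee
\end{Lemma}

\begin{proof}
For $k\ge1$, let $\kappa_k:=P_kg$ and $\psi_k(t):=(t+1)_+-\kappa_k(t)$. The graph of $\psi_k$ is a triangle with base $[-1,T_k]$ and height $s_k+1$. Its area is at most $Z_k:=(s_k+1)^2/\theta_k$. Also let $\psi_0:=(\,\cdot+1)_+*\chi-g$. Then $\psi_0(t)=(1-|t|)_+^3/6$, whose integral is $Z_0:=1/12$.

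Define virtual positions by $Q^0_i:=q_i=g*a^0_i+g*w_i$, and by $Q^k_y:=g*a^k_y+\kappa_k*\omega^k_y$ for $k\ge1$. Convolving \eqref{eq:protocol} with $g$ gives
\be\label{eq:detail}
Q^{k-1}_y-\sum_z\lambda^k_{yz}Q^k_z=
\begin{cases}
(\psi_k-\psi_{k-1})*\omega^{k-1}_y,&k\ge2,\\
(\psi_1*\chi-\psi_0)*w_y,&k=1 .
\end{cases}
\ee
The right side is bounded by $\rho(Z_k+Z_{k-1})$.

Let $\sigma_k:=\max_y\|Q^k_{y+G_k}-Q^k_y\|/G_k$. Both nodes of level $K$ are pinned, so $\sigma_K=0$. The sum in \eqref{eq:detail} is the linear interpolant of level $k$, whose slope is at most $\sigma_k$ in absolute value. Hence
\[
\sigma_{k-1}\le\sigma_k+2\rho\,(Z_k+Z_{k-1})/G_{k-1}.
\]
Sum over $k$, and use $Z_0\le Z_1$ and $G_k\ge G_{k-1}$. This gives $\sigma_0\le6\rho\sum_kZ_k/G_{k-1}$, which is \eqref{eq:pyr}.
\end{proof}

Each level of \eqref{eq:protocol} can add about $2\rho$ to the input. We use the freedom in Lemma~\ref{lem:pyramid} to prevent this. For a node $(k,z)$ with $k\ge1$ that is not pinned, let $\omega^-(t)$ and $\omega^+(t)$ be the least and greatest values of $\omega^{k-1}_y(t)$ among its children. Set
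\be\label{eq:rule}
\omega^k_z(t):=\text{the point of }[\omega^-(t),\omega^+(t)]\text{ nearest to }\ \frac{\omega^-(t)+\omega^+(t)}2-a^k_z(t+s_k).
\ee
Thus a group that is told to accelerate hard adopts the lowest disturbance among its parts, so that the other parts keep pace by reducing their inputs. The value $a^k_z(t+s_k)$ is available in time because the higher levels act with longer delays.

\begin{Proposition}\label{prop:upper}
Let $n\ge2$, $K=\lceil\log_2n\rceil$ and $\epsilon\in(0,1]$. Consider a network for which
\[
D_k:=\max\{d(j,i):\ i\ge1,\ |i-j|\le2^k\}
\]
is finite for $k=1,\dots,K$. For suitable $G_k,s_k,\theta_k$, equations \eqref{eq:pinned}, \eqref{eq:protocol} and \eqref{eq:rule} define a controller with effort $2+\epsilon$ and gain
\[
\frac{5400}{\epsilon}\Big(\sum_{k=1}^KD_k2^{-k/2}\Big)^2 .
\]
\end{Proposition}

\begin{proof}
Take $G_k=2^k$, $\tau_k=D_1+\dots+D_k$, $\tau_0=0$ and $s_k=2\tau_k$. Put
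\[
b_k:=\frac{s_k+1}{\sqrt{G_{k-1}}},\qquad b:=\sum_{k=1}^Kb_k,\qquad\theta_k:=\frac{\epsilon b_k}{4b}.
\]

\emph{Causality.} Let the leader host the pinned nodes, and let vehicle $\min\{y,n\}$ host any other node $(k,y)$. At time $t$, the host $h$ of $(k,y)$ is to compute, in this order,
\be\label{eq:schedule}
a^k_y(t+\tau_k)\qquad\text{and}\qquad(\omega^k_y-\bar w_h)(t-\tau_k).
\ee
Both vanish at a pinned node, so the leader needs no data. Consider any other node.

For the first quantity, \eqref{eq:protocol} needs the parents' inputs at time $t+\tau_k$. It also needs the parents' and the node's own virtual disturbances at times up to $t+\tau_k-2\tau_{k+1}$. According to \eqref{eq:schedule}, all of these were computed by time $t-D_{k+1}$. The parents' hosts are at most $D_{k+1}$ hops away, so their results have arrived. By \eqref{eq:known}, they can be expressed relative to $\bar w_h$.

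The second quantity is zero if $k=0$. If $k\ge1$, then \eqref{eq:rule} needs $a^k_y(t+\tau_k)$, which has just been computed. It also needs the children's virtual disturbances at time $t-\tau_k$. These were computed at time $t-D_k$ by hosts at most $D_k$ hops away. Again \eqref{eq:known} expresses them relative to $\bar w_h$. This suffices, because subtracting a common signal from the children's values subtracts it from \eqref{eq:rule}.

Apart from the use of the first quantity in the second, each step uses only results that are at least one time unit old. So the signals are well defined, and $u_i(t)=a^0_i(t)$ is a function of the data~\eqref{eq:info}.

\emph{Gain.} Let $\max_i\|w_i\|\le\rho$. By \eqref{eq:pinned}, \eqref{eq:rule} and induction on $k$, we have $\|\omega^k_y\|\le\rho$ at all nodes. Lemma~\ref{lem:pyramid} gives the gain $6\sum_kb_k^2/\theta_k=24b^2/\epsilon$. Since $s_k+1\le3\tau_k$, summing a geometric series gives $b\le15\sum_kD_k2^{-k/2}$.

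\emph{Effort.} Let $M_k:=\max_y\|a^k_y\|$. For a parent $(k,z)$, a child $(k-1,y)$ and a time $t$, write
\[
a:=a^k_z(t+s_k),\qquad\xi:=a+\omega^k_z(t)-\omega^{k-1}_y(t).
\]
If the parent is pinned, then $a=0$ and $|\xi|\le2\rho$. Otherwise let $\delta:=(\omega^+(t)-\omega^-(t))/2\le\rho$. If $|a|\le\delta$, then $\xi$ is the midpoint of $[\omega^-(t),\omega^+(t)]$ minus $\omega^{k-1}_y(t)$, so $|\xi|\le\delta$. If $a>\delta$, then $\omega^k_z(t)=\omega^-(t)$, so $\xi\in[a-2\delta,a]$ and $|\xi|\le a$. The case $a<-\delta$ is symmetric. Thus $|\xi|\le\max\{M_k,2\rho\}$ in all cases.

The term of $P_k$ that is multiplied by $\theta_k$ contributes at most $4\theta_k\rho$. Since \eqref{eq:protocol} is a convex combination,
\[
M_{k-1}\le\max\{M_k,2\rho\}+4\theta_k\rho .
\]
As $M_K=0$, we obtain $M_0\le2\rho+4\rho\sum_k\theta_k=(2+\epsilon)\rho$.
\end{proof}

We can now state the main theorem.

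\begin{Theorem}\label{thm:main}
Consider the platoon of Section~\ref{sec:prob}, and fix $U\in(2,\infty]$.
\begin{enumerate}
\item[(a)] For each fixed $\beta\ge1$,
\[
\gamma^*(n,\beta,U)=\Theta\big(n^{1/(2^{\lfloor\beta\rfloor}-1)}\big).
\]
\item[(b)] There is $\gamma_0$, depending only on $U$, such that for all $\gamma\ge\gamma_0$ and $n\ge3$,
\[
\log_2\log_2n-C_\gamma\ \le\ r^*(n,\gamma,U)\ \le\ \lceil\log_2\log_2n\rceil,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Lower bounds.} Round $\gamma$ up to a positive integer. Given positive integers $c_j$, let $L_0=1$ and $L_j=196\gamma c_j^2L_{j-1}^2$. Proposition~\ref{prop:lower} gives
\be\label{eq:levels}
L_k\le n\quad\Longrightarrow\quad\bar r\ge k+1-\sum_{j=1}^k1/c_j .
\ee
For (a), take $k=\lfloor\beta\rfloor$ and all $c_j$ equal to an integer $c>k/(k+1-\beta)$. If $\bar r\le\beta$, then \eqref{eq:levels} forces $n<L_k=(196c^2\gamma)^{2^k-1}$, as required.

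For (b), take $c_j=2^j$. The numbers $Y_j:=196\gamma\,4^{j+2}L_j$ satisfy $Y_j=Y_{j-1}^2$, so $L_k\le(3136\gamma)^{2^k}$. Hence $\bar r\ge k$ whenever $(3136\gamma)^{2^k}\le n$. This gives the bound with $C_\gamma=1+\log_2\log_2(3136\gamma)$.

\emph{Upper bounds.} Let $1=\ell_0<\ell_1<\dots<\ell_J$ be powers of two with $\ell_J\ge n$. For each $j<J$, link consecutive multiples of $\ell_j$ in $\{0,\dots,n\}$ in both directions, omitting links into the leader. Each $j$ adds at most $\ell_j\lfloor n/\ell_j\rfloor\le n$ to the sum of the ranges, so $\bar r\le J$.

Let $1\le k\le\lceil\log_2n\rceil$, and choose $j$ with $\ell_j<2^k\le\ell_{j+1}$. Then $\ell_j<n$. From any follower, move successively to a multiple of $\ell_1,\ell_2,\dots,\ell_j$. At each stage round down, unless this would give the leader, in which case round up. The stage from $\ell_h$ to $\ell_{h+1}$ takes fewer than $\ell_{h+1}/\ell_h$ hops and moves by at most $\ell_{h+1}-\ell_h$ places. So two followers at most $2^k$ apart arrive at positive multiples of $\ell_j$ at most $2^k+2\ell_j$ apart. Allowing one more hop for the link $0\to1$, we get
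\[
D_k\le2\sum_{h<j}\frac{\ell_{h+1}}{\ell_h}+\frac{2^k}{\ell_j}+3 .
\]
The term $\ell_{h+1}/\ell_h$ occurs only when $2^k>\ell_{h+1}$, and the term $2^k/\ell_j$ only when $2^k\le\ell_{j+1}$. Summing geometric series therefore bounds $\sum_kD_k2^{-k/2}$ by an absolute constant times $\sum_{j<J}\sqrt{\ell_{j+1}}/\ell_j$. With $\epsilon=\min\{U-2,1\}$, Proposition~\ref{prop:upper} gives a design with effort $U$ and gain
\be\label{eq:hier}
\frac C\epsilon\Big(\sum_{j<J}\sqrt{\ell_{j+1}/\ell_j^2}\Big)^2,
\ee
where $C$ is an absolute constant.

For (a), take $J=\lfloor\beta\rfloor$ and $\ell_j=\mu^{2^j-1}$, where $\mu$ is the least power of two with $\mu^{2^J-1}\ge n$. Then $\ell_{j+1}/\ell_j^2=\mu\le2n^{1/(2^J-1)}$, and \eqref{eq:hier} equals $CJ^2\mu/\epsilon$.

For (b), take $J=\lceil\log_2\log_2n\rceil$ and $\ell_j=2^{2^j+j-1}$. Then $\ell_J\ge n$ and $\ell_{j+1}/\ell_j^2=2^{2-j}$, so \eqref{eq:hier} is bounded independently of $n$.
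\end{proof}

\begin{Example}
The link lengths in part (b) are $1,4,32,1024,2^{19},\dots$. For $n=1024$, three of them suffice. Then $768$ followers have range $1$, $224$ have range $4$, and $32$ have range $32$, so $\bar r=2.625$. For $n=2^{19}$, one more length is needed and $\bar r<3.6$. The same gain and effort bounds hold for both platoons.
\end{Example}

\begin{Remark}\label{re:initial}
The definition of string stability in \citet{wu} also allows initial errors. These can be handled with a common clock. Let $\zeta$ be smooth, equal to $1$ on $[0,n]$, and then decreasing to $0$ with $|\ddot\zeta|\le1/n$. By time $n$, follower $i$ knows $q_i(0)$. Apply the protocol to $q_i-\zeta q_i(0)$, extended by zero to $t<0$, and add $\ddot\zeta q_i(0)$ to the input that it produces.

Let $\nu:=\max_i|v_i(0)-v_0(0)|$. The initial velocities act as impulses in $w$. They add at most $\nu$ to each $\bar w_i$, and at most $(s_1+1)\nu\le Z_1\nu$ to the case $k=1$ of \eqref{eq:detail}. The proofs above then give
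\[
\|x_i-e_i\|\le|x_i(0)-e_i|+\gamma(\rho+\nu),\qquad
\|u_i\|\le\max_j|x_j(0)-e_j|+U(\rho+\nu).
\]
\end{Remark}

\begin{Remark}
The lower bounds of Theorem~\ref{thm:main} remain true without delays if the feedback gains are bounded instead. Suppose follower $i$ has a controller state $\eta_i$, initially zero, and
\[
(u_i,\dot\eta_i)=f_i\big(t,\eta_i,(q_j-q_i,\dot q_j-\dot q_i,\eta_j)_{j\to i}\big),\qquad f_i(t,0)=0 .
\]
Suppose each $f_i(t,\cdot)$ is Lipschitz in the maximum norm, with a constant $\Lambda\ge1$ independent of $n$. Take two disturbances bounded by $1$ that agree on $B_s(i)$. Let $\Delta_j$ be the difference of the resulting states $(q_j,\dot q_j,\eta_j)$, and let $Y:=\max_j2^{-d(j,i)}|\Delta_j|_\infty$. Then $Y(t)\le\int_0^t(4\Lambda Y+2^{1-s})\,dt'$. Gronwall's inequality gives $Y(t)\le1$ at $t=s/(6\Lambda)$.

Telescoping at this time in the proof of Lemma~\ref{lem:source} gives $t^2\le\gamma(b-a)+(b-a+1)$. So that lemma holds with $36\Lambda^2(\gamma+2)$ in place of $\gamma$. The lower bounds use no other property of the controller.
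\end{Remark}

\section{Linear controllers and look-ahead networks}\label{sec:restricted}

The rule~\eqref{eq:rule} is nonlinear, and it lets a vehicle quickly influence vehicles far ahead of it. This section shows that neither feature can be dropped, and finds the cost of dropping either. We first bound how far a typical vehicle can hear.

\begin{Lemma}\label{lem:reach}
Let $\eta\in(0,1)$, and let $s\ge1$ and $R\ge\bar r/\eta$ be integers. Put
\[
L(s):=\min\{(3Rs)^s,\ (2s)^{6R}\}.
\]
Then $B_s(i)\subset[i-L(s),i+L(s)]$ for all but at most $\eta n$ followers $i$.
\end{Lemma}

\begin{proof}
We prove the claim for each of the two numbers in the minimum.

Let $L_0=0$ and $L_{h+1}=L_h+(2L_h+1)Rs$. Then $2L_s+1\le(3Rs)^s$. At most $\bar rn/((2L_h+1)Rs)$ followers have a range above $(2L_h+1)Rs$. Hence at most $\eta n/s$ followers lie within $L_h$ places of one of them. Discard these for $h=0,\dots,s-1$. For each remaining $i$, induction on $h$ gives $B_h(i)\subset[i-L_h,i+L_h]$ for $h\le s$.

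Next let $L_j=(2s)^j$, and let $X$ be the set of followers $i$ with $B_s(i)\not\subset[i-L_{6R},i+L_{6R}]$. Fix $i\in X$ and $1\le j\le6R$. Take a shortest path to $i$ from a vehicle of $B_s(i)$ outside this interval. Follow it backwards from $i$ until it first leaves $[i-L_j,i+L_j]$. This uses at most $s$ links, of total length more than $L_j$, whose receivers are distinct and lie in $[i-L_j,i+L_j]$. Therefore
\[
\sum_{l\ge1,\ |l-i|\le L_j}\phi_{L_{j-1},L_j}(r_l)\ge L_j-sL_{j-1}=L_j/2 .
\]
Sum over $i\in X$. Each $l$ is counted at most $3L_j$ times, so $\sum_l\phi_{L_{j-1},L_j}(r_l)\ge|X|/6$. Summing over $j$ and using \eqref{eq:bands} gives $\bar rn\ge R|X|$. Hence $|X|\le\eta n$.
\end{proof}

\begin{Theorem}\label{thm:restricted}
Consider the platoon of Section~\ref{sec:prob}, and fix an integer $m\ge1$.
\begin{enumerate}
\item[(a)] Fix $\gamma\ge1$ and $U<2m+2$. Suppose a design has gain $\gamma$ and effort $U$, and that its controller is linear or its network is look-ahead. Then there is $c>0$, depending only on $m,U,\gamma$, such that for all large $n$,
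\[
\bar r\ge n^{c}\quad\text{if }m=1,\qquad
\bar r\ge c\Big(\frac{\log n}{\log\log n}\Big)^{1/(m-1)}\quad\text{if }m\ge2 .
\]
\item[(b)] Fix $m\ge2$ and $U>2m$. There are designs with a linear time-invariant controller and a look-ahead network that have effort $U$, a gain independent of $n$, and
\[
\bar r=O\Big(\Big(\frac{\log n}{\log\log n}\Big)^{1/(m-1)}\Big).
\]
\end{enumerate}
\end{Theorem}

The proof of (a) repeats one maneuver. While the platoon accelerates, the disturbance holds back a small group, which must raise its inputs to keep up. The disturbance then reverses, and the group accelerates faster than before without noticing. The same is done next to a smaller group on a shorter time scale.

\begin{proof}[Proof of (a)]
Define the constants
\[
\epsilon:=\frac{2m+2-U}{4(m+1)},\quad
A:=\Big\lceil\frac{2(U+1)}\epsilon\Big\rceil,\quad
h_m:=\Big\lceil\frac{16\gamma A}\epsilon\Big\rceil,\quad
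\eta:=\frac1{4m(A+1)^{m+1}} .
\]
Let $R:=\lceil\bar r/\eta\rceil$, and let $L(\cdot)$ be as in Lemma~\ref{lem:reach}. Put $h_{m+1}:=0$, and $h_{k-1}:=h_kL(2h_k)$ for $k=m,\dots,1$. We will show that
\be\label{eq:short}
n<8A(m+1)h_0 .
\ee
This suffices, for the following reason. The first term in $L$ gives $\log h_{m-1}=O(\log R)$. The second gives $\log h_{k-1}\le13R\log h_k$, because $h_k\ge4$. So \eqref{eq:short} implies $\log n=O(R^{m-1}\log R)$. Since $R\le2\bar r/\eta$, both bounds in (a) follow.

Suppose that \eqref{eq:short} fails. Call a follower $i$ \emph{good} if
\[
B_{2h_{k+1}}(i)\subset[i-h_k,i+h_k],\qquad k=0,\dots,m .
\]
The case $k=m$ is trivial, so by Lemma~\ref{lem:reach} at most $m\eta n$ followers are not good. Consider the offsets $\sum_{k=0}^m4a_kh_k$ with $a_k\in\{0,\dots,A\}$. There are at most $(A+1)^{m+1}$ of them, and each is at most $n/2$. At least $n/2$ followers stay within the platoon when any offset is added. At most $n/4$ of them are sent by some offset to a follower that is not good. So there is a follower $i_0$ such that $i_0$ plus any offset is a good follower.

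Define
\[
\alpha_i(t,h):=\frac{q_i(t+2h)-2q_i(t+h)+q_i(t)}{h^2}.
\]
This is a weighted mean of $\ddot q_i$ over $[t,t+2h]$. Hence $|\alpha_i|\le U+1$ for disturbances bounded by $1$. For $k=0,\dots,m$ we construct a time $t_k$, a vehicle $i_k=i_0+\sum_{l<k}4a_lh_l$, and a disturbance with values $\pm1$ that equals $1$ on all vehicles from time $t_k$ on, such that
\be\label{eq:induct}
\alpha_{i_k}(t_k,h_k)\ge2k+1-2k\epsilon .
\ee
For $k=0$, take $t_0=0$ and all disturbances equal to $1$.

Assume \eqref{eq:induct} for some $k\le m$. For $a=1,\dots,A$, let $E_a:=B_{2h_{k+1}}(i_k+4ah_k)$. By goodness, these sets are disjoint and contain only indices at least $i_k+3h_k$. Consider changing the disturbance to $-1$ on $E_a$ from time $t_k$ on. We claim that for some $a$ this lowers $\alpha_{i_k}(t_k,h_k)$ by at most $\epsilon$.
\begin{itemize}
\item If the network is look-ahead, then $B_{2h_k}(i_k)$ contains no index above $i_k+2h_k$. It misses $E_a$, so by Lemma~\ref{lem:blind} the change has no effect on $\alpha_{i_k}(t_k,h_k)$.
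\item If the controller is linear, then the effects of the $A$ changes add up to the effect of making all of them at once. The resulting disturbance is still bounded by $1$, so this total effect is at least $-2(U+1)$. Hence one of the effects is at least $-2(U+1)/A\ge-\epsilon$.
\end{itemize}
Make this one change and put $i_{k+1}:=i_k+4ah_k$. The gain bound gives $\|q_{i_k}-q_{i_{k+1}}\|\le4Ah_k\gamma$. So the values of $\alpha(t_k,h_k)$ at these two vehicles differ by at most $16A\gamma/h_k\le\epsilon$, and
\be\label{eq:held}
\alpha_{i_{k+1}}(t_k,h_k)\ge2k+1-(2k+2)\epsilon .
\ee

Suppose $k<m$, and let $N:=h_k/h_{k+1}$, which is an integer. For every vehicle $i$,
\[
\alpha_i(t_k,h_k)=\frac1{N^2}\sum_{l,l'=0}^{N-1}\alpha_i\big(t_k+(l+l')h_{k+1},\,h_{k+1}\big).
\]
Hence there is $t_{k+1}\ge t_k$ for which $\alpha_{i_{k+1}}(t_{k+1},h_{k+1})$ also obeys the bound \eqref{eq:held}. Restore the disturbance to $1$ from time $t_{k+1}$ on. This adds $2$ on $E_a=B_{2h_{k+1}}(i_{k+1})$. By Lemma~\ref{lem:blind}, it raises $\alpha_{i_{k+1}}(t_{k+1},h_{k+1})$ by exactly $2$. This proves \eqref{eq:induct} for $k+1$.

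Finally take $k=m$ in \eqref{eq:held}. Vehicle $i_{m+1}$ has disturbance $-1$ throughout $[t_m,t_m+2h_m]$. A weighted mean of its input is therefore at least $2m+2-(2m+2)\epsilon>U$. This contradiction proves \eqref{eq:short}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $R$ be a positive multiple of $4$, and define
\[
G_0=1,\qquad G_k=R^{4(1+R/4)^{k-1}},\qquad\mu_k=G_k^{1/4},\qquad k=1,\dots,m .
\]
The $\mu_k$ are integers with $\mu_1=R$, $\mu_{k+1}\ge2\mu_k$ and $G_{k+1}=G_k\mu_k^R$. Take the least $R$ with $G_m>n$. Then $R=O\big((\log n/\log\log n)^{1/(m-1)}\big)$.

The network has two kinds of links. For $j=0,\dots,3$, each positive multiple of $R^j$ hears all vehicles up to $R^{j+1}$ places ahead. For each $\ell=G_k\mu_k^j$ with $1\le k<m$ and $0\le j<R$, each positive multiple of $\ell$ hears the vehicle $\ell$ places ahead. This network is look-ahead, and $\bar r\le4R+(m-1)R$.

Write $[i]_k:=G_k\lfloor i/G_k\rfloor$. Links of the first kind give $d([i]_1,i)\le4$. Links of the second kind give $d([i]_{k+1},[i]_k)\le R\mu_k$ for $1\le k<m$. Use the protocol \eqref{eq:protocol} with $K=m$ and, for $k\ge1$,
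\[
\omega^k_z:=\bar w_{(z-G_k)_+},\qquad
s_k:=5+R\sum_{1\le l<k}\mu_l,\qquad
\theta_k:=\theta:=\min\Big\{1,\frac{U-2m}{4m}\Big\}.
\]
This choice agrees with \eqref{eq:pinned}.

The ancestors of vehicle $i$ at level $k$ have $z\in\{[i]_k,[i]_k+G_k\}$. Their signals $\omega^k_z$ thus belong to the vehicles $([i]_k-G_k)_+$ and $[i]_k$. The former either equals the latter or is linked to it, so both are at most $s_k$ hops from $i$. Unrolling \eqref{eq:protocol} expresses $u_i$ as a fixed linear combination of terms $P_k(\bar w_j-\bar w_{j'})$ with $d(j,i),d(j',i)\le s_k$. By \eqref{eq:known}, this is a controller, and it is linear and time-invariant.

Each level adds at most $(2+4\theta)\rho$ to the input, so the effort is at most $2m+4m\theta\le U$. Finally, $s_1+1=6$, and for $k\ge2$,
\[
s_k+1\le6+2R\mu_{k-1}\le3\mu_{k-1}^2=3\sqrt{G_{k-1}} .
\]
Lemma~\ref{lem:pyramid} gives the gain $6\,(36+9(m-1))/\theta$, which does not depend on $n$.
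\end{proof}

For $m\ge2$, $2m<U<2m+2$ and a sufficiently large fixed gain, parts (a) and (b) match. Together with the case $m=1$ of (a) and Theorem~\ref{thm:main}(b), this proves the table in the introduction.

\section{Conclusions}

For double-integrator platoons with exact relative measurements and equal link delays, a mean range of $\log_2\log_2n+O(1)$ is necessary and sufficient for $\mathcal L_\infty$ string stability. Any input limit above twice the disturbance bound is enough. When the mean range is bounded, its integer part sets the exponent of the optimal peak error. Under a fixed input limit, linear controllers and look-ahead networks need far more range, and the amount depends on the limit.

Several questions remain open. We have not treated $U=2$, nor found the exact order in Theorem~\ref{thm:restricted} when $U<4$ or $U$ is an even integer. The constants in the gain bounds are large and have not been optimized, so the results describe scaling with $n$ and give no tuning rules for short platoons. The constructions also assume exact arithmetic and messages of unlimited precision, and their behavior under sensor noise and limited data rates has not been analyzed.

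\end{document}
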